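# Learning the Mirror Map: Dynamic Regret in Unknown Non-Euclidean Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free algorithms remove the step size from mirror descent, but the user must still choose the norm. We show that against a moving comparator the norm can be learned as well, even when it is far from Euclidean. One polynomial-time algorithm competes with every norm whose dual, raised to an even power $q$, is a sum of squares. This includes the $\ell_p$, group and Schatten norms with $p=q/(q-1)$, in every unknown basis or dictionary. With $S$ comparator switches in dimension $d$, its dynamic regret is within a factor $\widetilde O(1+\sqrt d/S^{1/q})$ of the rate for a known norm. We prove that this factor is optimal, and that reducing it to a constant requires $d^{\Omega(q)}$ bits of memory. As an application we track a small pool of recurring actions efficiently, and match a computational lower bound that we derive from the planted biclique conjecture.

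## 1 Online Learning in an Unknown Geometry

We study unconstrained online convex optimization. On each of $T$ rounds a learner picks $w_t\in\mathbb R^d$, a convex loss $\ell_t$ is chosen, and the learner observes $g_t\in\partial\ell_t(w_t)$. The *dynamic regret* against $\vec u=(u_1,\dots,u_T)$ is
$$R_T(\vec u)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(u_t)\le\sum_{t=1}^T\langle g_t,w_t-u_t\rangle .$$
We always bound the right-hand side, so the losses may be taken to be linear.

Regret bounds are stated in a norm. Suppose that $\|u_t\|\le M$ and $\|g_t\|_*\le G_*$, and that the path length $P_T=\sum_t\|u_{t+1}-u_t\|$ is at most $SM$. One can think of $S\ge1$ as a number of switches. For the standard norms (Kakade et al., 2012), mirror descent with the matching mirror map and a tuned step size obtains
$$R_T(\vec u)\le\widetilde O\big(MG_*\sqrt{ST}\big).\tag{1}$$
This rate is optimal (L. Zhang et al., 2018). Jacobsen and Cutkosky (2022) attained it for the Euclidean norm in unbounded domains, with no knowledge of $M$ or $S$.

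The norm remains an input, and the choice matters. For sparse comparators and dense gradients, (1) is smaller in $\ell_1$ than in $\ell_2$ by a factor $\sqrt d$. To collect this gain one must know the coordinates in which the comparators are sparse.

Most work on choosing a mirror map assumes that the geometry is given (Srebro et al., 2011; Gatmiry et al., 2024) or belongs to a given list (Foster et al., 2017; Gupta et al., 2026). Full-matrix methods are an exception, since their static regret $\widetilde O\big((d\sum_t\langle g_t,u\rangle^2)^{1/2}\big)$ can be read in any norm (Cutkosky and Orabona, 2018; Mhammedi and Koolen, 2020). Running them on dyadic intervals gives (1) multiplied by $\sqrt d$. The directionally adaptive dynamic bound of Jacobsen et al. (2025) likewise carries an effective dimension.

Call the ratio between the regret and $MG_*\sqrt{ST}$ the *price* of not knowing the norm. To our knowledge, $\sqrt d$ is the best published price for an efficient algorithm. Replacing the norm by a well-chosen Mahalanobis norm does not settle the matter, because $\ell_q^d$ is at distance $d^{1/2-1/q}$ from every Euclidean norm.

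We determine the price for a large class of norms. Say that $\|\cdot\|_*$ has *degree* $q$ if $\|g\|_*^q$ is a sum of squares of polynomials in $g$. We give a deterministic polynomial-time algorithm that guarantees
$$R_T(\vec u)\le\widetilde O\Big(MG_*\sqrt{ST}\,\Big(1+\frac{\sqrt d}{S^{1/q}}\Big)\Big)\tag{2}$$
up to a lower-order term, simultaneously for all even $q$ and all norms of degree $q$. After $d^{q/2}$ switches it does as well, up to logarithms, as mirror descent that was told the norm.

We prove that (2) is optimal for all $d$, $S$ and $q$, and that a large memory is unavoidable. We then apply the algorithm to the long-term memory problem of Bousquet and Warmuth (2002) over a continuous action set. There, assuming the planted biclique conjecture, efficient algorithms are polynomially worse than inefficient ones, and ours attains the computational threshold.

**Notations.** The learner knows $T$ and a bound $G\ge\|g_t\|_2$. By padding with zeros we take $T$ to be a power of two in the upper bounds, and we set $L=\log_2(2T)$. For $0\le j<L$, $\mathcal D_j$ is the partition of $[T]$ into consecutive blocks of length $2^j$. We write $g_I=\sum_{t\in I}g_t$ and $\|x\|_A^2=x^\top Ax$.

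We allow $\|\cdot\|_*$ to be a seminorm, with dual $\|u\|=\sup\{\langle g,u\rangle:\|g\|_*\le1\}\in[0,\infty]$, and we set
$$G_*=\max_t\|g_t\|_*,\qquad \widehat G=G\Big(\sum_{i=1}^d\|e_i\|_*^2\Big)^{1/2}.$$
The notation $\widetilde O$ hides polynomials in $q$ and in logarithms of the problem parameters. Running times count arithmetic operations, with $O(N^3)$ for an $N\times N$ eigendecomposition.

## 2 Testing by Betting

Our algorithm never identifies the norm. Call $-\sum_t\langle g_t,w_t\rangle$ its *reward*. We keep the reward above $-\epsilon$ and force one of two outcomes. Either the reward is so large that the regret is small, or the block sums $g_I$ satisfy the inequalities that martingale sums would satisfy. In the second case no comparator gains much, in any norm of low degree. This uses the correspondence between regret bounds and martingale inequalities (Rakhlin and Sridharan, 2017).

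The basic tool is Algorithm 1. It bets on a stream $z_t\in\mathbb R^N$ and profits when the block sums are too large in some direction. For a matrix $Z$ with singular values $\sigma_i(Z)$, let
$$F(Z)=\sum_i\big(\cosh\sigma_i(Z)-1\big).$$

> **Algorithm 1: Block Test**
>
> **Input:** an interval of rounds and a partition of it into intervals $J$.
>
> On each round $t$ of the interval:
> 1. Receive $\Gamma_t\succ0$ with $\Gamma_t\succeq\Gamma_{t-1}$, and set $V_t=\Gamma_t+\sum_{s<t}z_sz_s^\top$.
> 2. Let $\Theta_t$ have one column $\sum_{s\in J,\,s<t}z_s$ for each $J$. Let $D_t$ be diagonal with entries $1+\sum_{s\in J,\,s<t}\|z_s\|^2_{V_s^{-1}}$.
> 3. With $Z_t=V_t^{-1/2}\Theta_tD_t^{-1/2}$ and $J\ni t$, play $v_t=-V_t^{-1/2}\nabla F(Z_t)D_t^{-1/2}e_J$.
> 4. Receive $z_t$ and collect the reward $-\langle z_t,v_t\rangle$.

Up to an affine map, $F$ is the trace exponential of a symmetric dilation, which Foster et al. (2018) used for matrix prediction. Here the rows and columns are also rescaled online. The next lemma shows that the rescaling pays for the second-order term of each update. Define the *score* after round $t$ by
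$$F_t=F\big((V_t+z_tz_t^\top)^{-1/2}\,\Theta_{t+1}D_{t+1}^{-1/2}\big)\ge0 .$$

**Lemma 1 (Stability).** *If $\|z_t\|^2_{V_t^{-1}}\le1/4$, then $F_t\le F(Z_t)-\langle z_t,v_t\rangle+\|z_t\|^2_{V_t^{-1}}$.*

Call a test *admissible through round $t$* if $\sum_{s\in J,\,s\le t}\|z_s\|^2_{\Gamma_s^{-1}}\le1/4$ for every $J$.

**Lemma 2 (Reward or certificate).** *Suppose a test is admissible through round $t$ and has run for $t'$ rounds. Then its reward is at least $F_t-t'/4$, and*
$$\sum_Jz_{J\cap[t]}\,z_{J\cap[t]}^\top\preceq\tfrac54\log^2(2F_t+2)\Big(\Gamma_t+\sum_{s\le t}z_sz_s^\top\Big).$$

Both lemmas are proved in Appendix A. The conclusion of Lemma 2 is a matrix inequality, so it can be paired with any positive semidefinite form chosen after the game. This is how the unknown norm enters the analysis.

## 3 Polynomial Norms

**Definition.** Let $q=2k$. A seminorm $\|\cdot\|_*$ has *degree $q$* if $\|g\|_*^q$ is a sum of squares of forms of degree $k$. Equivalently, $\|g\|_*^k=\|\Phi(g)\|_2$, where $\Phi(g)=Bg^{\otimes k}$ and the rows of $B$ are symmetric tensors.

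Each of the following has degree $q$.

- The seminorm $\|C^\top g\|_q$, for any matrix $C$ with any number of columns. Its dual satisfies $\|Cx\|\le\|x\|_p$, where $1/p+1/q=1$.
- The group norm $(\sum_b\|C_b^\top g\|_2^q)^{1/q}$, for any matrices $C_b$.
- The Schatten $q$-norm of any matrix $A(g)$ that is linear in $g$. Here $\Phi$ is the alternating product $AA^\top A\cdots$ with $k$ factors.

Moreover, any norm whose $r$-th power is a polynomial (Ahmadi et al., 2019) has degree $2r$. We need only the following estimates.

**Lemma 3.** *Let $\|\cdot\|_*$ have degree $2k$.*

*(i) $\|B(h_1\otimes\dots\otimes h_k)\|_2\le e^k\prod_i\|h_i\|_*$.*

*(ii) If $a,b>0$, $\|\theta\|_*\le a$ and $\|g\|_*\le b$, then*
$$\|\Phi'(\theta)g\|_2\le ek^3a^{k-1}b,\qquad\|\Phi''(\theta)[g,g]\|_2\le ek^6a^{k-2}b^2 .$$

Let $\theta_t$ be the running gradient sum within a block. The first-order change of $\Phi(\theta_t)$ is
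$$\Phi'(\theta_t)g_t=kB\big(\theta_t^{\otimes(k-1)}\otimes g_t\big).$$
The tensor in parentheses does not involve $B$, and it is linear in $g_t$. A bet on it is therefore an ordinary play in $\mathbb R^d$. Algorithm 2 runs block tests on these tensors.

To keep the tests admissible, the algorithm maintains an ellipsoid $H_t$ from the gradients of high leverage, as in Woodruff and Yasuda (2022). Separate guard tests keep $\theta_t$ inside a multiple of this ellipsoid.

> **Algorithm 2: Moment Test**
>
> **Input:** an integer $1\le K\le L$ and a threshold $\Lambda\ge L$. Set $\tau=18\Lambda$.
>
> For each level $0\le j<L$, with $n=2^j$, maintain the following.
> 1. The sum $\theta_t$ of the gradients before round $t$ in the block of $\mathcal D_j$ that contains $t$.
> 2. A matrix $H_t$, with $H_1=2dLG^2\,\mathrm{Id}$. Set $H_{t+1}=H_t+ng_tg_t^\top$ if $n\|g_t\|^2_{H_t^{-1}}>1$, and $H_{t+1}=H_t$ otherwise.
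> 3. For each $I\in\mathcal D_j$, a *guard test*: Algorithm 1 on $I$ with partition $\{I\}$, $z_t=g_t$ and $\Gamma_t=8H_t$.
> 4. For each $k\le K$ and $i\le j$, a *lifted test*: Algorithm 1 on $[T]$ with partition $\mathcal D_i$, $z_t=\theta_t^{\otimes(k-1)}\otimes g_t$ and $\Gamma_t=8\tau^{2k-2}H_t^{\otimes k}$.
>
> In every test $z_t=A_tg_t$ for a matrix $A_t$ known before round $t$. **Play** the sum of $A_t^\top v_t$ over all running tests. If the total reward exceeds $L^3Te^\Lambda$ at the end of a round, **stop** and play $0$ from then on.

**Proposition 1.** *The reward of Algorithm 2 is always at least $-L^3T/2$. Suppose that it never stops. Then for every level $j$, with $n=2^j$, and every seminorm of degree $q=2k$ with $k\le K$ or $k\ge L$,*
$$\Big(\sum_{I\in\mathcal D_j}\|g_I\|_*^q\Big)^{1/q}\le720L\Lambda\Big(k^3G_*\sqrt n\,(T/n)^{1/q}+\sqrt{2dL\,(nG_*^2+\widehat G^2)}\Big).$$

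The proof is in Appendix B. It is a pathwise version of the classical proof of the Burkholder–Davis–Gundy inequality by Itô's formula. Lemma 2 takes the place of the $L^2$ isometry and bounds the $q$-th moment by the $(q-2)$-th. Hölder's inequality then gives the result.

For independent random vectors, uniform moment bounds of this shape are due to Guédon and Rudelson (2007), and Barak et al. (2012) certified the case $q=4$ by a spectral method. Proposition 1 needs no distributional assumption.

## 4 Dynamic Regret

### 4.1 Lower Bounds

We first show that the price in (2) is necessary, regardless of computation.

**Theorem 1.** *Let $q$ be even, let $G=1$, and let $T$ be a multiple of $dS$. For every algorithm there are gradients $g_t\in\{\pm e_1,\dots,\pm e_d\}$, a seminorm of degree $q$ with $\widehat G\le\sqrt d\,G_*$, and comparators with $\|u_t\|\le1$ and $P_T\le2S$, such that the (expected) regret is at least*
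$$G_*\sqrt{ST/2}\;\max\big\{1,\ \sqrt d/S^{1/q}\big\}.$$

*Proof.* Let $g_t$ cycle through $e_1,\dots,e_d$ with independent uniform signs, so that the learner's expected loss is zero. Split time into $S$ equal segments $I_a$. On $I_a$ use a comparator $c_a\in\{\pm1\}^d$ with $\langle g_{I_a},c_a\rangle=-\|g_{I_a}\|_1$. By Khintchine's inequality the expected regret is at least
$$Sd\sqrt{T/(2dS)}=\sqrt{dST/2}.$$
Fix signs that attain this value, and take $\|g\|_*=(\sum_a\langle c_a,g\rangle^q)^{1/q}$. Then $\|c_a\|\le1$ and $\|e_i\|_*=G_*=S^{1/q}$, which gives the second term of the maximum. The first term follows from the same argument with $g_t=\pm e_1$, $c_a=\pm e_1$ and $\|g\|_*=|\langle e_1,g\rangle|$. ∎

Taking $q\ge\log_2S$ shows that a price of order $\sqrt d$ persists if one asks for all norms at once. Some restriction on the geometry is therefore needed. The next result shows that a learner with little memory also pays a polynomial price, however many switches it sees.

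**Theorem 2.** *Let $d\ge128$, let $q$ be even, and let $T=S\lfloor d/64\rfloor$. Suppose an algorithm keeps at most $b\ge1$ bits between rounds, and put $m=\lceil64b/d\rceil$. There is a randomized adversary, which sees $w_t$, that produces gradients with $\|g_t\|_2\le1$, a seminorm of degree $q$ with $G_*\le3m^{1/q}$, and comparators with $\|u_t\|\le1$ and $P_T\le2S$, such that*
$$\mathbb E\,R_T(\vec u)\ge\sqrt{dST}/23 .$$

Thus a price of $\kappa$ requires $\lceil64b/d\rceil\ge\big(\sqrt d/(69\kappa)\big)^q$. The proof is in Appendix C.1.

### 4.2 Dynamic Regret Algorithm

Algorithm 2 needs a threshold large enough that stopping covers the comparator's gain. Since its reward is bounded below, we can try all thresholds at once by adding iterates (Cutkosky, 2019).

> **Algorithm 3: Dynamic Regret in an Unknown Norm**
>
> **Input:** $\epsilon>0$ and an integer $1\le K\le L$.
>
> Run Algorithm 2 for each $\Lambda\in\{L,2L,4L,\dots,TL\}$, with iterates $w_t^\Lambda$. Play $w_t=\frac{\epsilon}{L^4T}\sum_\Lambda w_t^\Lambda$.

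**Theorem 3.** *Algorithm 3 guarantees the following for every even $q\le2K$, and for every even $q$ if $K=L$. Let $\|\cdot\|_*$ be any seminorm of degree $q$. Let $\vec u$ satisfy*
$$\max_t\|u_t\|\le M,\qquad P_T\le SM,\qquad\sum_t\|u_t\|\le\rho MT,$$
*where $S\ge1$ and $0<\rho\le1$. Put $\Lambda_0=2L+\log(1+MG_*/\epsilon)$. Then, for a universal constant $c$,*
$$R_T(\vec u)\le\epsilon+c\,q^3L^{5/2}\Lambda_0\,M\Big[G_*\sqrt{\rho ST}\Big(\frac1{\rho^{1/q}}+\frac{\sqrt d}{S^{1/q}}\Big)+\sqrt d\,\widehat G\,S^{1-1/q}\Big].$$
*Each round takes $O\big(KL^3\min\{d^{3K},(d+T)^3\}\big)$ operations.*

The proof is in Appendix C.2. Following Z. Zhang et al. (2023), it expands the comparator in the Haar basis. Each level of the expansion is then bounded by Hölder's inequality and Proposition 1.

Setting $\rho=1$ gives (2). The last term is the only one that depends on the coordinate system, and it grows only polylogarithmically with $T$. It is dominated by the others when $\widehat G\le\sqrt d\,G_*$ and $T\ge dS$. Theorems 1 and 3 therefore match, and the optimal price is
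$$\widetilde\Theta\big(1+\sqrt d/S^{1/q}\big).$$

For an example, suppose that $u_t=Cx_t$ for an unknown dictionary $C$ with $m$ columns. Measure $x_t$ in $\ell_1$, and suppose that $\|C^\top g_t\|_\infty\le1$. Exponentiated gradient methods that know $C$ have regret $\widetilde O(M\sqrt{ST})$. The seminorm $\|C^\top g\|_q$ has $G_*\le m^{1/q}$. So once $S\ge d^{q/2}$, the leading term for Algorithm 3 is $\widetilde O(m^{1/q}M\sqrt{ST})$. The same reasoning applies to the nuclear norm under an unknown linear map.

The parameter $\rho$ reflects the per-comparator adaptivity of Jacobsen and Cutkosky (2022), whose Euclidean bound shrinks like $\sqrt\rho$ when the comparator is usually zero. Adding their iterates to ours preserves that guarantee. In an unknown norm our bound shrinks like $\rho^{1/2-1/q}$. The next section gives evidence that efficient algorithms cannot recover the full $\sqrt\rho$.

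## 5 Tracking a Small Pool of Actions

Let $W$ be a symmetric convex body, and suppose that $|\langle g_t,w\rangle|\le1$ on $W$. We use John's position, so that $W$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt d$. We assume that the gauge of $W$ and its subgradients can be computed. An *$(m,S)$-pool comparator* has at most $S$ constant pieces and takes at most $m\le S$ distinct values in $W$.

The aim is to pay little for returning to an old action. On the cube $[-1,1]^d$, the method of Bousquet and Warmuth (2002) applied to the $2^d$ vertices gives regret $\widetilde O(\sqrt{(S+md)T})$, in exponential time. Relearning after every switch is efficient but gives $\widetilde O(\sqrt{dST})$. The efficient kernel method of Herbster et al. (2020) has a term of order $\sqrt{mST}$.

**Corollary 1.** *There is a polynomial-time algorithm playing in $W$ whose regret against every $(m,S)$-pool comparator with $T\ge d^2S$ is, for every even $q$,*
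$$\widetilde O\Big(m^{1/q}\big(1+\sqrt d/S^{1/q}\big)\sqrt{ST}\Big).$$

Hence for each fixed $\delta>0$, polynomially many switches in $d$ suffice for regret $\widetilde O(m^\delta\sqrt{ST})$. This resembles the trade-off of sum-of-squares methods for clustering independent samples (Hopkins and Li, 2018; Kothari et al., 2018). Here the losses are adversarial and the switching times are unknown.

To show that a polynomial loss is inherent, we use the following conjecture, stated as in Brennan and Bresler (2020).

**Planted biclique conjecture.** *Let $S$ and $d$ be polynomially related, and let $s=o(\sqrt S)$ and $r=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with advantage bounded away from zero, a uniformly random $S\times d$ sign matrix from one in which a uniformly random $s\times r$ submatrix has been set to $+1$.*

**Theorem 4.** *Assume the planted biclique conjecture, and fix $0<\delta<1/4$. Let $d\le m\le d^{O(1)}$, $1\le s=o(m)$, $S=ms$ and $T=d^2S$. Take $W=[-1,1]^d$ and $g_t\in\{\pm e_1,\dots,\pm e_d\}$. No polynomial-time algorithm, even a randomized one facing an oblivious adversary, has expected regret at most $d^{1/4-\delta}\sqrt{ST}$ against all $(m,S)$-pool comparators for all large $d$.*

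Both results are proved in Appendix D. To compare them, fix an even $q\ge4$ and take $m=\lceil d^{q/4}\rceil$ and $s=\lfloor m/\log d\rfloor$. Then $S=\widetilde\Theta(d^{q/2})$, and:

- exponential time gives regret $\widetilde O(\sqrt{ST})$;
- Corollary 1 gives $\widetilde O(d^{1/4}\sqrt{ST})$ in polynomial time;
- under the conjecture, the exponent $1/4$ cannot be lowered in polynomial time.

For $S=d^{q/2}$, the factor $m^{1/q}$ falls below $d^{1/4}$ exactly when $S>m^2$. This is also where Theorem 4 stops applying.

Theorem 4 also explains the factor $\rho^{-1/q}$ in Theorem 3. Suppose that an efficient algorithm could replace it by $1$ for some $q$. A pool comparator with values $c_1,\dots,c_m$ is the average of the $m$ sequences $mc_a\mathbf 1\{u_t=c_a\}$, and linear regret is affine in the comparator. Apply the supposed bound to each sequence with the seminorm $|\langle c_a,g\rangle|$. By Cauchy–Schwarz and the reduction in Appendix D.1, the regret on the cube would be $\widetilde O\big(\sqrt{(S+md^{q/2})T}+dS\big)$. For $s=d^{q/2}$ and $m=s^2$ this contradicts Theorem 4.

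## 6 Conclusion

Against a moving comparator, an online learner can match mirror descent in any polynomial norm without being told the norm. For degree $q$ the price is $\widetilde\Theta(1+\sqrt d/S^{1/q})$, and it is attained in polynomial time.

Several questions remain. Our upper bound uses even exponents, and we do not know whether $\|C^\top g\|_3$ can be handled efficiently at the analogous price. Theorem 1 uses dictionaries with $S$ columns, so the optimal price for an unknown square basis may be smaller. For the pool problem, our computational bounds match only near $S=m^2$. Finally, we have not optimized the logarithmic factors, and the bound depends on $\max_t\|g_t\|_*$ rather than on $\sum_t\|g_t\|_*^2$.

## References

- A. A. Ahmadi, E. de Klerk, G. Hall. Polynomial norms. *SIAM J. Optim.*, 2019.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
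- O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. *NeurIPS*, 2017.
- D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- O. Guédon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. *Adv. Math.*, 2007.
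- S. Gupta, J. Moondra, M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
- M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.
- S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- A. Jacobsen, A. Rudi, F. Orabona, N. Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. *NeurIPS*, 2025.
- S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.
- P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
- Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.
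- A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

## Appendix A Proofs for Section 2 (Testing by Betting)

### A.1 Proof of Lemma 1

We first show that for symmetric $Y$ and $Q\succeq0$, with $C=(\mathrm{Id}+Q)^{-1/2}$,
$$\operatorname{tr}e^{CYC}\le\operatorname{tr}e^Y+e^{-1}\operatorname{tr}Q.\tag{3}$$
Let $\Omega=\log(\mathrm{Id}+Q)$ and $Y_s=e^{-s\Omega/2}Ye^{-s\Omega/2}$. Since $0\preceq\Omega\preceq Q$ and $-ye^y\le e^{-1}$ for all real $y$,
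$$\frac{d}{ds}\operatorname{tr}e^{Y_s}=-\operatorname{tr}\big(\Omega\,Y_se^{Y_s}\big)\le e^{-1}\operatorname{tr}Q .$$
Integrating over $[0,1]$ gives (3).

Write $\mathcal H(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Its nonzero eigenvalues are the nonzero values $\pm\sigma_i(Z)$, so
$$\operatorname{tr}e^{\mathcal H(Z)}=\operatorname{tr}\mathrm{Id}+2F(Z).\tag{4}$$
Put $a=V_t^{-1/2}z_t$ and $b=D_t^{-1/2}e_J$, so that $\|a\|_2\le1/2$ and $\|b\|_2\le1$. Define
$$X=\mathcal H(Z_t),\qquad\Delta=\mathcal H(ab^\top),\qquad Q=\operatorname{diag}\big(aa^\top,\ \|a\|_2^2\,bb^\top\big).$$
Then $\|\Delta\|_{\rm op}\le1/2$, $\Delta^2\preceq Q$ and $\operatorname{tr}Q\le2\|a\|_2^2$.

We have $C(X+\Delta)C=\mathcal H(Z')$, where
$$Z'=(\mathrm{Id}+aa^\top)^{-1/2}V_t^{-1/2}\;\Theta_{t+1}\;D_t^{-1/2}(\mathrm{Id}+\|a\|_2^2bb^\top)^{-1/2}.$$
By polar decomposition, the factors on the two sides of $\Theta_{t+1}$ equal $(V_t+z_tz_t^\top)^{-1/2}$ and $D_{t+1}^{-1/2}$ up to outer orthogonal factors. Hence $F(Z')=F_t$.

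Since $\mathcal H(Z')-\mathrm{Id}=C(X+\Delta-Q-\mathrm{Id})C$, inequality (3) gives the first step of
$$\operatorname{tr}e^{\mathcal H(Z')}-\operatorname{tr}Q\le\operatorname{tr}e^{X+\Delta-Q}\le\operatorname{tr}e^{X+\Delta-\Delta^2}\le\operatorname{tr}\big(e^Xe^{\Delta-\Delta^2}\big)\le\operatorname{tr}e^X+\operatorname{tr}(e^X\Delta).$$
The other steps use monotonicity of the trace exponential, the Golden–Thompson inequality, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Differentiating (4) gives
$$\operatorname{tr}(e^X\Delta)=2a^\top\nabla F(Z_t)b=-2\langle z_t,v_t\rangle.$$
Substituting (4) and dividing by two completes the proof. ∎

### A.2 Proof of Lemma 2

Since $V_s\succeq\Gamma_s$, Lemma 1 applies on every round $s\le t$. Since $V_{s+1}\succeq V_s+z_sz_s^\top$, the singular values of $Z_{s+1}$ are at most those of the matrix defining $F_s$. Thus $F(Z_{s+1})\le F_s$. Summing Lemma 1 from the initial value $F(0)=0$ gives the reward bound.

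If $\sigma$ is the largest singular value of the matrix defining $F_t$, then $e^\sigma\le2\cosh\sigma\le2F_t+2$. Admissibility gives $D_{t+1}\preceq\frac54\mathrm{Id}$. Therefore
$$\Theta_{t+1}\Theta_{t+1}^\top\preceq\tfrac54\Theta_{t+1}D_{t+1}^{-1}\Theta_{t+1}^\top\preceq\tfrac54\sigma^2(V_t+z_tz_t^\top).\qquad∎$$

## Appendix B Proofs for Section 3 (Polynomial Norms)

### B.1 Proof of Lemma 3

For (i), let $\xi_i$ be independent uniform signs. The polarization identity states that
$$B(h_1\otimes\dots\otimes h_k)=\frac1{k!}\,\mathbb E\Big[\xi_1\cdots\xi_k\,\Phi\Big(\sum_i\xi_ih_i\Big)\Big].$$
If all $\|h_i\|_*\le1$, the right side has norm at most $k^k/k!\le e^k$. The general case follows by rescaling.

For (ii), fix a Euclidean unit vector $y$ and let $f(s)=\langle y,\Phi(\theta+s\frac a{kb}g)\rangle$. This is a polynomial of degree at most $k$, and $|f|\le(a+a/k)^k\le ea^k$ on $[-1,1]$. Markov's inequality for polynomials states that $\max|f'|\le k^2\max|f|$ on this interval. Applying it once and twice gives $|f'(0)|\le ek^2a^k$ and $|f''(0)|\le ek^4a^k$. Multiply by $kb/a$ and $(kb/a)^2$ respectively, and maximize over $y$. ∎

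### B.2 Proof of Proposition 1

**The ellipsoids.** Fix a level. Each update of $H_t$ at least doubles its determinant, while $H_{T+1}\preceq(1+T^2)H_1\preceq2^{2L}H_1$. So there are at most $2dL$ updates. An update round has $\|g_t\|^2_{H_t^{-1}}\le1/(2dL)$, and any other round has $\|g_t\|^2_{H_t^{-1}}\le1/n$. Hence
$$\sum_{t\in I}\|g_t\|^2_{H_t^{-1}}\le2\qquad\text{for all }I\in\mathcal D_j.\tag{5}$$
The bound on the number of updates also shows that
$$H_T=\sum_lh_lh_l^\top\quad\text{with}\quad\sum_l\|h_l\|_*^2\le\beta^2:=2dL\,(nG_*^2+\widehat G^2).\tag{6}$$
Here the $h_l$ are the vectors $\sqrt{2dL}\,Ge_i$ and the vectors $\sqrt n\,g_t$ from update rounds.

**Admissibility.** By (5), the guard tests are always admissible. We show by induction that $\|\theta_t\|_{H_t^{-1}}\le\tau$ at every level, on every round played before stopping. This holds at $t=1$.

Suppose it holds through round $t$. In a lifted test, for $s\le t$,
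$$\|z_s\|^2_{\Gamma_s^{-1}}=\frac{\|\theta_s\|_{H_s^{-1}}^{2k-2}\,\|g_s\|^2_{H_s^{-1}}}{8\tau^{2k-2}}\le\frac18\|g_s\|^2_{H_s^{-1}} .$$
Each block of $\mathcal D_i$ lies in a block of $\mathcal D_j$, so by (5) all tests are admissible through round $t$. At most $2L^3$ tests run on any round. By Lemma 2, the total reward is at least the sum of all latest scores minus $L^3T/2$. In particular it is at least $-L^3T/2$.

If the algorithm does not stop after round $t$, every score therefore satisfies $2F_t+2\le5L^3Te^\Lambda\le e^{5\Lambda}$. Here we used $\log(5L^3T)\le4L\le4\Lambda$. Lemma 2 now gives, for every running test,
$$\sum_Jz_{J\cap[t]}\,z_{J\cap[t]}^\top\preceq32\Lambda^2\Big(\Gamma_t+\sum_{s\le t}z_sz_s^\top\Big).\tag{7}$$
For the guard of the current block $I$, (5) gives $\sum_{s\in I,\,s\le t}g_sg_s^\top\preceq2H_t$. Thus
$$g_{I\cap[t]}\,g_{I\cap[t]}^\top\preceq320\Lambda^2H_t\preceq\tau^2H_t .\tag{8}$$
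Since $\theta_{t+1}$ is either $g_{I\cap[t]}$ or zero, the induction continues. This proves the reward bound.

**The moment bound.** Suppose that the algorithm never stops. If $k\ge L$, then (6) and (8) show that $g_I=\sum_l\lambda_lh_l$ with $\|\lambda\|_2\le\tau$. Hence $\|g_I\|_*\le\tau\beta$, and the claim follows because $(T/n)^{1/q}\le2$.

Now let $k\le K$ and $z_t=\theta_t^{\otimes(k-1)}\otimes g_t$. For $I\in\mathcal D_j$ define
$$x_I=\max_{t\in I}\|g_{I\cap[t]}\|_*,\qquad\mu_I=\max_{t\in I}\|kBz_{I\cap[t]}\|_2 .$$
Also put
$$X=\Big(\sum_Ix_I^q\Big)^{1/q},\qquad\alpha=k^3G_*\sqrt n\,(T/n)^{1/q}.$$
If $x_I=0$, then $\|g_t\|_*=0$ on $I$, so $Bz_t=0$ there by Lemma 3(i). Such blocks contribute nothing and can be ignored.

Expand $\Phi$ to second order between consecutive partial sums of $I$. The segments joining them lie in the ball $\|\cdot\|_*\le x_I$, so Lemma 3(ii) gives
$$x_I^k\le\mu_I+\tfrac12ek^6\,nG_*^2\,x_I^{k-2}.$$
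Thus either $x_I^2\le ek^6nG_*^2$ or $x_I^k\le2\mu_I$. Summing over blocks,
$$X^q\le e^k\alpha^q+4\sum_I\mu_I^2 .\tag{9}$$

A prefix of $I$ is a disjoint union of at most $L$ dyadic blocks inside $I$. Use Cauchy–Schwarz, and then (7) at $t=T$ for each $i\le j$. Since $32\Lambda^2\le\tau^2$, we obtain
$$\sum_I\mu_I^2\le L\sum_{i\le j}\sum_{J\in\mathcal D_i}\|kBz_J\|_2^2\le L^2\tau^2\Big(k^2\operatorname{tr}(B\Gamma_TB^\top)+\sum_t\|kBz_t\|_2^2\Big).$$
By (6) and Lemma 3(i),
$$\operatorname{tr}(B\Gamma_TB^\top)=8\tau^{q-2}\sum_{l_1,\dots,l_k}\|B(h_{l_1}\otimes\dots\otimes h_{l_k})\|_2^2\le8\tau^{q-2}(e\beta)^q .$$
By Lemma 3(ii) and Hölder's inequality,
$$\sum_t\|kBz_t\|_2^2\le e^2k^6nG_*^2\sum_Ix_I^{q-2}\le e^2\alpha^2X^{q-2}.$$
Substituting into (9),
$$X^q\le e^k\alpha^q+32k^2L^2(e\tau\beta)^q+4e^2L^2\tau^2\alpha^2X^{q-2}.$$

One of the three terms is at least $X^q/3$. The three cases give, respectively,
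$$X\le3\alpha,\qquad X\le(96k^2L^2)^{1/q}e\tau\beta\le40L\tau\beta,\qquad X\le10L\tau\alpha .$$
In every case $X\le40L\tau(\alpha+\beta)=720L\Lambda(\alpha+\beta)$. Since $\|g_I\|_*\le x_I$, the proof is complete. ∎

## Appendix C Proofs for Section 4 (Dynamic Regret)

### C.1 Proof of Theorem 2

We allow the algorithm a free clock and a free random tape. Draw $c_1,\dots,c_m$ independently and uniformly from $\{\pm1\}^d$, and let $\|g\|_*=(\sum_a\langle c_a,g\rangle^q)^{1/q}$. Then $\|c_a\|\le1$. Split time into $S$ segments of length $n=\lfloor d/64\rfloor$. For each segment draw a fresh uniform index $a$, and use the comparator $c=c_a$.

On round $t$ let $\hat w=w_t/\|w_t\|_2$, with $\hat w=0$ if $w_t=0$. Draw a fresh uniform coordinate $i$ and set
$$g_t=-c(i)\,\big(e_i-\hat w(i)\,\hat w\big)\,\mathbf 1\big\{|\hat w(i)|\le2/\sqrt d\big\}.$$
Then $\|g_t\|_2\le1$ and $\langle g_t,w_t\rangle=0$. Also $|\langle c',g_t\rangle|\le3$ for every sign vector $c'$, so $G_*\le3m^{1/q}$.

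The indicator equals one for at least three quarters of the coordinates, and the average of $|\hat w(i)|$ is at most $1/\sqrt d$. The expected regret on this round is therefore at least
$$\tfrac34-\mathbb E|\langle\hat w,c\rangle|/\sqrt d .$$

Let $Y$ consist of the random tape, the index $a$, the memory state at the start of the segment, and the earlier pairs $(i,c(i))$ in this segment. Then $\hat w$ is a function of $Y$. Condition on the tape. The vectors $c_1,\dots,c_m$ are independent, so their mutual informations with the memory state sum to at most $b\log2$. The index $a$ is uniform and independent of these variables, and each pair reveals at most one more bit. Hence
$$I(c;Y)\le(b/m+n)\log2 .$$

For a fixed $\hat w$ and a uniform sign vector $c$ we have $\mathbb Ee^{\lambda|\langle\hat w,c\rangle|}\le2e^{\lambda^2/2}$. The Donsker–Varadhan inequality, optimized over $\lambda$, gives
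$$\mathbb E|\langle\hat w,c\rangle|\le\sqrt{2\big(I(c;Y)+\log2\big)}\le\sqrt{2\log2\cdot5d/128}\le\sqrt d/4 .$$
So $\mathbb ER_T(\vec u)\ge T/2=\sqrt{nST}/2$. The claim follows from $n\ge d/128$. ∎

### C.2 Proof of Theorem 3

**Choice of threshold.** There are $L$ copies of Algorithm 2. After scaling, each has reward at least $-\epsilon/(2L)$. So $R_T(\vec u)\le\epsilon+Y$, where
$$Y=-\sum_t\langle g_t,u_t\rangle\le\rho MTG_* .$$
If $\Lambda_0>TL$, then $Y\le\Lambda_0MG_*\sqrt{\rho ST}$ and we are done. Otherwise, some copy has $\Lambda_0\le\Lambda\le2\Lambda_0$. If that copy stops, its scaled reward exceeds $\epsilon e^\Lambda/L\ge MTG_*\ge Y$, and so $R_T(\vec u)\le\epsilon$. We may therefore assume that it never stops.

**Haar expansion.** Let $\bar u_I$ be the average of $u_t$ over $I$. Put $y_{[T]}=\bar u_{[T]}$. For any other dyadic block $I$, with sibling $I'$, put $y_I=(\bar u_I-\bar u_{I'})/2$. This is $\bar u_I$ minus the average over the parent of $I$. Hence $u_t=\sum_{I\ni t}y_I$, and
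$$Y\le\sum_{j<L}\sum_{I\in\mathcal D_j}\|y_I\|\,\|g_I\|_* .$$

Fix a level with $n=2^j$. Each $\|y_I\|$ is at most $M$. For two siblings, $\|y_I\|+\|y_{I'}\|=\|\bar u_I-\bar u_{I'}\|$. This is at most the path length inside their parent, and also at most $\|\bar u_I\|+\|\bar u_{I'}\|$. Therefore
$$\sum_{I\in\mathcal D_j}\|y_I\|\le M\sigma,\qquad\text{where }\sigma=\min\{S,\ \rho T/n\}.$$
The same bound holds at the top level, since $\|\bar u_{[T]}\|\le\rho M$.

It follows that $(\sum_I\|y_I\|^p)^{1/p}\le M\sigma^{1-1/q}$. By Hölder's inequality and Proposition 1, the level contributes at most
$$O\big(q^3L^{3/2}\Lambda_0\big)\,M\sigma^{1-1/q}\Big[G_*n^{1/2-1/q}T^{1/q}+G_*\sqrt{dn}+\sqrt d\,\widehat G\Big].$$
Using $n\le\rho T/\sigma$, $\sigma\le S$ and $q\ge2$, we have
$$\sigma^{1-1/q}n^{1/2-1/q}T^{1/q}\le\sqrt{\rho ST}\,\rho^{-1/q},\qquad\sigma^{1-1/q}\sqrt n\le\sqrt{\rho ST}\,S^{-1/q}.$$
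Summing over the $L$ levels proves the regret bound.

**Running time.** There are $O(KL^3)$ running tests. Let $\varphi(\lambda)=\sinh(\sqrt\lambda)/\sqrt\lambda$, with $\varphi(0)=1$. Then $\nabla F(Z)=\varphi(ZZ^\top)Z$. With $\Sigma_t=\Theta_tD_t^{-1}\Theta_t^\top$, this gives
$$v_t=-V_t^{-1/2}\,\varphi\big(V_t^{-1/2}\Sigma_tV_t^{-1/2}\big)\,V_t^{-1/2}\,\Theta_tD_t^{-1}e_J .$$
Only one column of $\Theta_t$ changes per round, so a test in dimension $N\le d^K$ costs $O(N^3)$.

For the other bound, note that $-v_t$ is the gradient at $z=0$ of $F\big(V_t^{-1/2}(\Theta_t+ze_J^\top)D_t^{-1/2}\big)$. This function is unchanged by a linear change of coordinates, so we may use coordinates in which $\Gamma_t=\mathrm{Id}$. The span of the past $z_s$ is then invariant under $V_t$ and $\Sigma_t$, and it contains $v_t$.

In the original coordinates this means that $v_t=\Gamma_t^{-1}\sum_{s<t}\lambda_sz_s$. The coefficients can be computed in $O(t^3)$ operations from the Gram matrix
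$$z_s^\top\Gamma_t^{-1}z_{s'}=\frac{(\theta_s^\top H_t^{-1}\theta_{s'})^{k-1}\;g_s^\top H_t^{-1}g_{s'}}{8\tau^{2k-2}} .$$
The same formula yields $A_t^\top v_t$ and $\|z_t\|_{V_t^{-1}}$. The cost is $O((d+T)^3)$ per test. ∎

## Appendix D Proofs for Section 5 (Tracking a Small Pool of Actions)

### D.1 Proof of Corollary 1

We use a version of the constraint reduction of Cutkosky and Orabona (2018). Run Algorithm 3 with $G=2$, $\epsilon=1$ and $K=L$. Let $y_t$ be its iterate, and let $\gamma$ be the gauge of $W$ at $y_t$.

If $\gamma\le1$, play $w_t=y_t$ and return $\tilde g_t=g_t$ to the algorithm. Otherwise play $w_t=y_t/\gamma$ and return $\tilde g_t=g_t+\nu$, where $\langle\nu,w_t\rangle=1$ and $|\langle\nu,w\rangle|\le1$ on $W$. In the second case, for every $u\in W$,
$$\langle\tilde g_t,y_t-u\rangle-\langle g_t,w_t-u\rangle=(\gamma-1)\langle g_t,w_t\rangle+\gamma-\langle\nu,u\rangle\ge0 .$$
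It therefore suffices to bound the regret on the gradients $\tilde g_t$. These satisfy $|\langle\tilde g_t,w\rangle|\le2$ on $W$, and hence $\|\tilde g_t\|_2\le2$.

For a pool $c_1,\dots,c_m$, take $\|g\|_*=(\sum_a\langle c_a,g\rangle^q)^{1/q}$. Then $\|c_a\|\le1$, $P_T\le2S$, $G_*\le2m^{1/q}$ and $\widehat G\le2d\,m^{1/q}$. Apply Theorem 3 with $M=\rho=1$. Its last term is $\widetilde O(d^{3/2}m^{1/q}S^{1-1/q})$, which is within the claimed bound when $T\ge d^2S$. ∎

### D.2 Proof of Theorem 4

Suppose that such a learner exists. Set
$$r=\lceil d^{1/2-\delta}\rceil,\qquad\mu=1/\log S,\qquad\kappa=\mu\sqrt{r/2}.$$
Then $r=o(\sqrt d)$ and $s=o(\sqrt S)$. Also $\kappa^2\le d$, and $\kappa$ grows faster than both $d^{1/4-\delta}$ and $\log S$. We construct a test for an $s\times r$ biclique in an $S\times d$ matrix. The first two steps below are standard (Ma and Wu, 2015; Brennan et al., 2018).

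**Gaussian entries.** Let $\phi_\nu$ be the density of $N(\nu,1)$, and let $f=\min\{\phi_\mu,2\phi_0\}$. Replace each $+1$ by a sample with density proportional to $f$. Replace each $-1$ by a sample with density proportional to $2\phi_0-f$. Both can be drawn by rejection from $\phi_0$.

We have $f(x)=\phi_\mu(x)$ for $x\le\log2\cdot\log S$, so $\int f=1-S^{-\omega(1)}$. Up to total variation $o(1)$, the new matrix has independent $N(0,1)$ entries, shifted by $\mu$ on the biclique if there is one. We analyze this Gaussian model.

**Splitting.** One sample from $N(\nu,1)$, with $\nu$ unknown, yields $n$ independent samples from $N(\nu/\sqrt n,1)$. To obtain them, append $n-1$ fresh standard Gaussians and rotate $e_1$ onto the normalized all-ones vector.

Apply one uniformly random rotation to all rows, and split every entry in two. This gives matrices $Y$ and $Y'$ with independent standard Gaussian noise. In the planted case, the rows in a uniformly random $s$-set $E_1$ have mean $\kappa v_1$ in both matrices. Here $v_1$ is uniform on the unit sphere and independent of $E_1$ and of the noise.

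**The test.** For $a=2,\dots,m$, draw an independent uniform $s$-set $E_a$ and unit vector $v_a$, and add $\kappa v_a$ to the rows of $Y$ in $E_a$.

Run the learner through the entries of $Y$ row by row. For entry $(i,j)$, split $Y_{ij}$ into $d$ samples $y$, and present $g=-\operatorname{sign}(y)e_j$ for each of them. This takes $d^2S=T$ rounds. Let $\omega_{ij}\in[-1,1]$ be the average of the learner's $j$-th coordinate over those $d$ rounds. Declare "planted" if
$$\max_i\langle\omega_i,Y_i'\rangle\ge\sqrt d\,\log S .$$

The noise in $Y'$ is independent of the vectors $\omega_i$, and $\|\omega_i\|_2\le\sqrt d$. With probability $1-o(1)$, it contributes less than $\sqrt d\log S$ in absolute value to every $\langle\omega_i,Y'_i\rangle$. In particular, the probability of a false alarm is $o(1)$.

**Power of the test.** In the planted case, row $i$ of $Y$ has mean $\nu_i=\kappa\sum_{a:\,i\in E_a}v_a$. Given all pairs $(E_a,v_a)$, the presented signs are independent. Those from entry $(i,j)$ have mean
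$$\sqrt{2/(\pi d)}\;\nu_{ij}+O\big(|\nu_{ij}|^3d^{-3/2}\big).$$
The number of sets $E_a$ that contain $i$ is $\mathrm{Binomial}(m,1/m)$, and a coordinate of $v_a$ has third absolute moment $O(d^{-3/2})$. Minkowski's inequality gives $\mathbb E|\nu_{ij}|^3=O(\kappa^3d^{-3/2})$.

On row $i$ use the comparator $u^{(i)}=\operatorname{sign}(v_a)$, where $a$ is the first index with $i\in E_a$, or $a=1$ if there is none. This is an $(m,S)$-pool comparator. The estimates above give
$$\mathbb E\,R_T(\vec u)=\sqrt{2d/\pi}\;\mathbb E\sum_i\langle u^{(i)}-\omega_i,\nu_i\rangle+O(\kappa S).$$
By assumption, the left side is at most $d^{1/4-\delta}\,dS=o(\kappa dS)$. The vectors $v_a$ are independent and centered, so
$$\mathbb E\langle u^{(i)},\nu_i\rangle\ge(1-e^{-1})\,\kappa\,\mathbb E\|v_1\|_1\ge(1-e^{-1})\,\kappa\sqrt{2d/\pi}\ge\kappa\sqrt d/2 .$$
Combining these facts,
$$\mathbb E\sum_{a=1}^m\sum_{i\in E_a}\langle\omega_i,v_a\rangle\ge\big(\tfrac12-o(1)\big)S\sqrt d .$$

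The pairs $(E_a,v_a)$ are exchangeable, and the law of the learner's input is symmetric in them. So the $m$ terms have equal expectation, and
$$\mathbb E\,\frac1s\sum_{i\in E_1}\langle\omega_i,v_1\rangle\ge\big(\tfrac12-o(1)\big)\sqrt d .$$
Each inner product is at most $\sqrt d$. Hence, with probability at least $1/3-o(1)$, some $i\in E_1$ has $\langle\omega_i,v_1\rangle\ge\sqrt d/4$. Outside an event of probability $o(1)$, this row satisfies
$$\langle\omega_i,Y_i'\rangle\ge\kappa\sqrt d/4-\sqrt d\log S\ge\sqrt d\log S .$$
The test runs in polynomial time and has advantage at least $1/3-o(1)$, contradicting the conjecture. ∎
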